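# ADAPTIVITY HELPS SEMANTIC ENTROPY ONLY ABOVE THE RECOVERY THRESHOLD: MINIMAX RATES UNDER A BUDGET OF JUDGE CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic entropy is estimated from the verdicts of a noisy judge on pairs of $n$ sampled answers, and every verdict costs a call. We ask which $m$ pairs should be judged, and whether it pays to choose them in the light of earlier verdicts. The judge accepts a pair with probability $q+\Delta$ within a meaning and $q$ across meanings. Put $\delta=n\Delta^2$ and $M=m\Delta^2$. Below the recovery threshold, $\delta\le c_0$, the minimax squared risk for $K\ge3$ meanings is of order $\min\{1,(M\delta^{K-2})^{-1/(K-1)}\}$. A fixed design that compares a few answers with all the others attains it, no adaptive design gains more than a constant, and regular designs lose a polynomial factor. Above the threshold the picture changes. For three meanings and $\delta\ge200\log n$, the risk is, up to logarithms,
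$$\frac1n+\frac1M+\min\Big\{M^{-2/3},\frac1{M^2\Delta^2}\Big\}\quad\text{for fixed designs},\qquad \frac1n+\frac1M+\min\Big\{(M\delta)^{-2/3},\frac1{M^2\Delta^2}\Big\}\quad\text{for adaptive ones}.$$
Two rounds attain the second rate, and the lower bound allows any number. When answers are plentiful and $M\le\Delta^{-3/2}$, the two rates are $M^{-2/3}$ and $M^{-1}$ for every $K\ge3$.

## 1 INTRODUCTION

The semantic entropy of a language model on a question is the entropy of the meaning of a random answer (Kuhn et al., 2023). Meanings can only be compared, through a judge that makes mistakes. Anonymous (2026) showed that a weak judge suffices. With separation $\Delta$ and $n\Delta^2\to0$ the answers cannot be grouped, yet for three meanings the $\binom n2$ verdicts give the entropy with squared risk of order $(n^3\Delta^4)^{-1/2}$.

Judging every pair is expensive. That paper also bounds the risk when $m$ calls are spread evenly, along a regular graph. It does not ask whether this is a good way to spend them. Nor does it ask whether a user who sees the verdicts arrive could place the remaining calls better. We answer both questions.

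Spreading the calls evenly is wasteful. Below the threshold, the information sits in small trees of judged pairs, and $m$ pairs contain the most trees when they are concentrated on a few answers. Once that is done, watching the verdicts brings nothing more.

Above the threshold, a modest number of calls tells whether one answer has the dominant meaning. The hard part is then to learn how the remaining probability is divided. An adaptive design can give its budget to the rare answers it has found, whereas a fixed design must commit before it knows which answers are rare.

**Contributions.** The channel is known, $K\ge3$ is fixed, and each pair has one verdict.

- For $n\Delta^2\le c_0$ we determine the minimax risk up to constants, for every $K$ and every budget. It is the same for fixed and adaptive designs (Theorem 1).
- We give a lower bound for fixed designs in terms of their largest degree. It shows that regular designs are polynomially suboptimal, whatever the estimator (Proposition 2).
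- For three meanings and $n\Delta^2\ge200\log n$ we determine the fixed and the adaptive risk, up to logarithms, at every budget (Theorem 3). Their ratio can be as large as $\Delta^{-1/2}$.
- With plentiful answers, the gap persists for every $K$, with exponents that do not depend on $K$ (Theorem 6).

## 2 RELATED WORK

**The closest prior results.** Anonymous (2026) finds the complete-graph rate for $K=3$ and a weak judge. Corollary F.7 there bounds the risk of a regular design by a multiple of $(m^2\Delta^4/n)^{-1/2}$ in that regime. The optimum turns out to be $(mn\Delta^4)^{-1/2}$. Yu & Liu (2026) find the complete-graph rate for every $K$, with a lower bound for $n\Delta^2\le n^{-\kappa}$. They mention a concurrent four-meaning analysis that also treats query design, which we have not seen.

From these two papers we take the star statistics, the projection onto valid moments, the hard families near a point mass, and the idea of rewriting the score as a function of the hidden labels. Liu et al. (2026a; 2026b) treat other judges with all pairs observed. We know of no earlier matching bounds over all designs, fixed or adaptive, for this problem.

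**Noisy pairwise queries.** Mazumdar & Saha (2017) and Teo et al. (2026) count the queries needed to recover a partition. Sarmasarkar et al. (2020) find heavy hitters by first clustering a sample. Our designs never cluster the answers. Rácz & Schiffer (2020) study adaptive edge queries for a planted clique, where the null hypothesis has no hidden structure. Here both hypotheses have it.

**Populations of coins.** Lee & Valiant (2021) and Wang et al. (2022) estimate functionals of a population of coins or arms by adaptive sampling. An answer compared with fresh answers behaves like a coin whose bias is the probability of its meaning, and our follow-up designs are in their spirit. Their lower bounds do not apply, because a judge can also compare two coins with each other.

**The toolbox.** Below the threshold we combine an expansion in connected graphs, of the kind used by Fortuin & Kasteleyn (1972), with the revealment inequality of Schramm & Steif (2010). Above it we use a martingale inequality, Lemma C.2, in the spirit of the Fourier-growth bounds for decision trees of Tal (2020), Sherstov et al. (2021) and Girish et al. (2021). Appendix D removes one edge at a time, as in the cavity method for spin glasses.

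## 3 SETUP AND THE DESIGNS

**Model.** The meanings $Z_1,\dots,Z_n$ are i.i.d. from a probability vector $\theta$ on $K$ points, with $\theta_1\ge\dots\ge\theta_K\ge0$. Write $W_{ij}=\mathbf 1\{Z_i=Z_j\}$. Given $Z$, the verdicts are independent, with
$$A_{ij}\sim\mathrm{Bern}(q+\Delta W_{ij}),\qquad i<j .$$
The target is $H(\theta)=-\sum_c\theta_c\log\theta_c$.

A *design* reads at most $m$ verdicts, one at a time. It chooses each pair from the earlier verdicts and a random seed, and it is *fixed* if it uses the seed only. The *transcript* consists of the seed, the pairs and their verdicts. Let $R^{\rm ad}$ and $R^{\rm fix}$ be the infimum of $\sup_\theta\mathbb E_\theta(\widehat H-H(\theta))^2$ over all estimators and over all designs or all fixed designs, respectively. Thus $R^{\rm ad}\le R^{\rm fix}$.

**Assumption 1.** The numbers $K\ge3$, $q$ and $\Delta>0$ are known. Both $q$ and $p=q+\Delta$ lie in $[q_0,1-q_0]$ for a fixed $q_0>0$. Also $n\ge3$ and $1\le m\le\binom n2$.

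Throughout,
$$\delta=n\Delta^2,\qquad M=m\Delta^2,\qquad \ell=\log n,\qquad X_{ij}=\frac{A_{ij}-q}{\Delta},\qquad P_k=\sum_c\theta_c^k .$$
All constants, including those in $\lesssim$ and $\asymp$, depend only on $(K,q_0)$. We write $a\approx b$ when $\ell^{-5}b\lesssim a\lesssim\ell^5b$.

**Hubs estimate the power sums.** Suppose that $b$ answers, the *hubs*, are judged against $N$ other answers, the *leaves*. Since $\mathbb E[X_{ij}\mid Z]=W_{ij}$, the statistic
$$\widehat P_k=\text{the average of }X_{ij_1}\cdots X_{ij_{k-1}}\text{ over hubs }i\text{ and distinct leaves }j_1,\dots,j_{k-1}\tag{1}$$
is unbiased for $P_k$.

**Algorithm 1** Hub design.

1. Take $b=\lfloor m/n\rfloor$ hubs and judge each against the other $n-b$ answers.
2. Return $H(\widetilde\theta)$, where $\widetilde\theta$ minimizes $\max_{2\le k\le K}|P_k(\widetilde\theta)-\widehat P_k|$.

**Screening finds the rare answers.** For $K=3$, the entropy is a function of $\eta=\theta_2+\theta_3$ and $z=\theta_2\theta_3/\eta$. The next design estimates these two numbers when one meaning dominates.

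**Algorithm 2** Screen and follow up. Put $D=\lceil25\ell/\Delta^2\rceil$, $h_0=\lfloor\min\{m/(4D),n/4\}\rfloor$ and $b=\min\{h_0,D\}$.

1. Form $\lfloor h_0/b\rfloor$ disjoint blocks, each of $b$ candidates and $D$ references. Let $h$ be the total number of candidates. In each block, judge every pair that contains a candidate.
2. Compute (1) for $k=2,3$, with candidates as hubs and references as leaves, and average over the blocks. If $\widehat P_2\le0.8$, finish as in Algorithm 1, minimizing over $\{P_2(\widetilde\theta)\le0.9\}$.
3. Otherwise, flag each candidate whose mean $X_{ij}$ over its references is below $\frac12$. Let $g$ be the number flagged and $\hat\eta=g/h$. Return $0$ if $g=0$.
4. Let $\hat e$ be the average of $\frac12(1-X_{ij})\mathbf 1\{i,j\text{ flagged}\}$ over all pairs of candidates in a common block. Put $\hat z_1=\hat e/\hat\eta$.
5. If $h_0\le D$, follow up with $N$ unused answers.
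   - *Fixed version:* judge every candidate against them, with $N=D$.
   - *Adaptive version:* judge only the flagged candidates against them, with $N=\lfloor\min\{n/2,m/(2g)\}\rfloor$.

   Let $\bar X$ be the mean of the new $X_{ij}$ with $i$ flagged, and put $\hat z_2=(\hat\eta-\bar X)/2$.
6. Take the available $\hat z_j$ with the smaller bound in (4) below, and clip it to $[0,\hat\eta/4]$. Return the entropy at $(\hat\eta,\hat z_j)$.

In the fixed version all calls are made in advance. The adaptive version uses two rounds.

## 4 THE MINIMAX RATE BELOW THE THRESHOLD

### 4.1 THE RATE

**Theorem 1** (proved in Appendices A and B). *There is $c_0>0$ such that, for $\delta\le c_0$ and every budget,*
$$R^{\rm ad}\asymp R^{\rm fix}\asymp\min\big\{1,\ (M\delta^{K-2})^{-1/(K-1)}\big\}.$$
*Algorithm 1 attains the upper bound whenever a constant estimator does not.*

So in this regime the entropy is uniformly estimable exactly when $m\,n^{K-2}\Delta^{2K-2}\to\infty$. At $m=\binom n2$ this agrees with the known complete-graph rates. For smaller budgets, answers of very high degree are necessary.

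**Proposition 2** (proved in Appendix B). *Suppose a fixed design uses each answer at most $d$ times, with $d\Delta^2\le c_0$. Then every estimator has worst-case risk $\gtrsim\min\{1,(M(d\Delta^2)^{K-2})^{-1/(K-1)}\}$.*

A regular design has $d=2m/n$. For three meanings and $\Delta=n^{-0.6}$, it needs $m\gg n^{1.7}$ calls for consistency, while Algorithm 1 needs only $m\gg n^{1.4}$.

### 4.2 WHY ADAPTIVITY GAINS NOTHING

**A score carried by the dominant meaning.** Move $\theta$ along a path on which $P_1,\dots,P_{K-1}$ are constant. We write the derivative of the law of the verdicts as a sum over connected graphs on at least $K$ answers. The sum can be arranged to involve only pairs inside the dominant meaning. Given the labels, those verdicts are i.i.d., and the Fourier weight of the sum decays geometrically in the degree.

**Every such pair is equally likely to be read.** After a random relabelling of the answers, any design reads each of these pairs with probability of order at most $m/n^2$. By the revealment inequality, it then captures only that fraction of the variance of a low-degree function, up to a factor of the degree. The hub design already captures that fraction.

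## 5 THE MINIMAX RATES ABOVE THE THRESHOLD

### 5.1 THE RATES

**Theorem 3** (proved in Appendices A, C and D). *Let $K=3$, $\delta\ge200\log n$ and $M\ge1$. Then*
$$R^{\rm fix}\approx\frac1n+\frac1M+\min\Big\{M^{-2/3},\frac1{M^2\Delta^2}\Big\},\qquad R^{\rm ad}\approx\frac1n+\frac1M+\min\Big\{(M\delta)^{-2/3},\frac1{M^2\Delta^2}\Big\}.$$
*The two versions of Algorithm 2 attain the upper bounds whenever a constant estimator does not.*

Up to logarithms, the gap opens at $m=\Delta^{-2}$ and has closed by $m=\Delta^{-4}$. If $\delta\ge\sqrt M$, it peaks at $m=\Delta^{-7/2}$, where the ratio of the risks is $\Delta^{-1/2}$. The lower bounds have two parts.

**Proposition 4** (proved in Appendix C). *There is $c>0$ such that, if $M\ge1$ and $M\Delta^2\ell\le c$, then $R^{\rm fix}\gtrsim\min\{M^{-2/3},(M\Delta)^{-2}\}$. If also $1\le\delta\le\sqrt M$, then $R^{\rm ad}\gtrsim\ell^{-3}\min\{(M\delta)^{-2/3},(M\Delta)^{-2}\}$.*

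**Proposition 5** (proved in Appendix D). *If $M\ge1$, then $R^{\rm ad}\gtrsim1/n+1/(\ell M)$.*

If $M\Delta^2\ell>c$, then $(M\Delta)^{-2}\lesssim\ell/M$. If $\delta>\sqrt M$, then $(M\delta)^{-2/3}\le1/M$. So Proposition 5 covers the cases that Proposition 4 leaves out, and together they give the lower bounds of Theorem 3. They also hold for every $K\ge3$, since zero probabilities are allowed.

**Theorem 6** (proved in Appendix A). *Let $K\ge3$ and $\delta\ge M\ge1$. Then $R^{\rm ad}\approx M^{-1}$. If also $M\le\Delta^{-3/2}$, then $R^{\rm fix}\approx M^{-2/3}$.*

With enough answers, accuracy $\varepsilon\ge\sqrt\Delta$ therefore costs $\varepsilon^{-2}\Delta^{-2}$ adaptive calls or $\varepsilon^{-3}\Delta^{-2}$ fixed calls, up to logarithms.

### 5.2 WHERE THE EXPONENTS COME FROM

The following count explains the rates, and Appendix C makes it rigorous. The hard pair is $(1-\varepsilon,\varepsilon,0)$ against $(1-\varepsilon,\varepsilon/2,\varepsilon/2)$. Measure cost in units of $\Delta^{-2}$ calls. Screening one answer costs about one unit, so about $\varepsilon M$ rare answers can be found.

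**Rare against rare.** Comparing these answers with each other gives information $(\varepsilon M)^2\Delta^2$. A fixed design can obtain it by judging all pairs of candidates.

**Rare against unscreened.** Each unit spent on a rare answer gives information $\varepsilon^2$. A fixed design spends $\varepsilon M$ units on rare answers. An adaptive design can spend up to $\delta$ units on each one it finds, hence $\min\{M,\varepsilon M\delta\}$ in all.

Setting the information equal to one and solving for $\varepsilon^2$ gives the terms of Theorem 3 that involve $M$.

## 6 CONCLUSION

A budget of judge calls should be spent unevenly. Below the recovery threshold it is enough to concentrate it on a few answers chosen in advance. Above the threshold, choosing those answers after one round of screening can improve the exponent of the risk. For three meanings, further rounds gain at most logarithmic factors.

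**Limitations.** We do not determine the risks in the window $c_0<n\Delta^2<200\log n$, except where Theorem 6 applies. Above the threshold the bounds match only up to logarithms, and for $K\ge4$ only in the range of Theorem 6. The model charges for calls and not for answers, and it assumes a known channel with conditionally independent verdicts. We ran no experiments.

## A PROOFS FOR THE UPPER BOUNDS

Write $\phi_\theta(u)=\prod_c(u+\theta_c)$ and $\omega(x)=x\log(e+1/x)$, so that $\omega(x)\lesssim\ell(x+1/n)$. We use the identity of Jozsa & Mitchison (2015), valid for probability vectors of equal length:
$$H(\theta)-H(\theta')=\int_0^\infty\log\frac{\phi_\theta(u)}{\phi_{\theta'}(u)}\,du.\tag{2}$$

### A.1 Variances and moduli

**Lemma A.1.** *If $N\ge\max\{b,K\}$ and $2\le k\le K$, the statistic (1) has variance $\lesssim b^{-1}(1+(N\Delta^2)^{1-k})$.*

*Proof.* The variance is the mean covariance of two independently chosen terms. Terms with no common answer are independent. Terms with different hubs share no pair, so their covariance is at most $1$, and they share a leaf with probability $O(1/N)$. Terms with the same hub and $j$ common leaves occur with probability $O(1/(bN^j))$ and have covariance at most $\Delta^{-2j}$. Sum over $0\le j\le k-1$. □

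Parts (i) and (ii) of the next lemma are essentially in Yu & Liu (2026).

**Lemma A.2.** *Let $\xi=\max_{k\le K}|P_k(\theta)-P_k(\theta')|$.*

*(i) $|H(\theta)-H(\theta')|\lesssim\xi^{1/(K-1)}$.*

*(ii) If $K=3$ and both vectors have $P_2\le0.9$, then $|H(\theta)-H(\theta')|\lesssim\omega(\xi)$.*

*(iii) If $K=3$, then $|H(\theta)-H(\theta')|\lesssim\omega(|\eta-\eta'|+|z-z'|)$, whether or not the coordinates are sorted.*

*Proof.* By Newton's identities the coefficients of $\phi_\theta$ and $\phi_{\theta'}$ differ by $O(\xi)$, and the two leading ones agree. So the integrand in (2) is $O(\xi/u^2)$ for $u\ge1$. For $u\le1$ both polynomials are at least $u^{K-1}/K$, so the integrand is at most $\log(1+C\xi/u^{K-1})$ in absolute value. Integration gives (i).

In (ii), both vectors have two coordinates of at least $1/40$. Hence $u^{K-1}$ can be replaced by $u$.

For (iii), let $\beta$ be the binary entropy. By (2), $H=\beta(\eta)+\eta\psi(z/\eta)$, where $\psi(w)=\int_0^\infty\log(1+w/(u^2+u))\,du$ for $0\le w\le\frac14$. The function $\psi$ is increasing and concave with $\psi(0)=0$. Therefore $|\psi(w)-\psi(w')|\le\psi(|w-w'|)\lesssim\omega(|w-w'|)$. Now use $\eta\,|z/\eta-z'/\eta'|\le|z-z'|+|\eta-\eta'|$ and $\eta\,\omega(x/\eta)\le\omega(x)$. □

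### A.2 The upper bound in Theorem 1

If $m<n$ or $n<2K$, then $M\delta^{K-2}\lesssim1$ and a constant estimator suffices. Otherwise Lemma A.1 gives $\operatorname{Var}\widehat P_k\lesssim1/(b\delta^{K-1})\lesssim1/(M\delta^{K-2})$. The projection at most doubles the largest error in the moments. Lemma A.2(i) and Jensen's inequality finish the proof. □

### A.3 The upper bounds in Theorem 3

*Step 1 (feasibility).* The hypothesis on $\delta$ gives $n\ge4D$. If $h_0<2$, then $M\lesssim\ell$ and a constant estimator suffices. Otherwise $h\asymp\min\{n,M/\ell\}$. The blocks use at most $n/2$ answers and $m/2$ calls, and the follow-up uses at most $m/2$ calls.

*Step 2 (the two branches).* By Lemma A.1, $\widehat P_2$ and $\widehat P_3$ have variance $O(1/h)$. So, outside an event of probability $O(1/h)$, the algorithm stops at line 2 only if $P_2\le0.9$ and continues only if $P_2\ge0.7$. In the first case Lemma A.2(ii) gives risk $O(\ell^2/h)$.

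In the second case $\theta_1\ge0.7$. Given its label, a candidate's values $X_{ij}$ against the references are i.i.d. with mean $\theta_{Z_i}$ and range $1/\Delta$. By Hoeffding's inequality, with probability $1-O(1/n)$ the flagged candidates are exactly those with $Z_i\ne1$. We may therefore analyze lines 3 to 6 with these exact flags. Then $\mathbb E(\hat\eta-\eta)^2\le1/h$.

*Step 3 (the two estimates of $z$).* If $\eta h\le C\ell$, clipping alone gives $\mathbb E(\hat z_j-z)^2\lesssim\ell/h$. Otherwise, for $C$ large, $\hat\eta\in[\eta/2,2\eta]$ with probability $1-O(1/n)$, and we work on this event.

The statistic $\hat e$ has mean $\eta z$. Each of its terms has second moment at most $\eta^2/\Delta^2$, and two overlapping terms have covariance at most $\eta^3$. Hence
$$\operatorname{Var}\hat e\lesssim\frac{\eta^2}{hb\Delta^2}+\frac{\eta^3}{h}\lesssim\eta^2\Big(\frac1h+\frac1{h^2\Delta^2}\Big).$$

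Given the flagged set, $\bar X$ has mean $(\theta_2^2+\theta_3^2)/\eta=\eta-2z$. Its variance is at most a constant times
$$\frac{\eta^2}{g}+\frac1N+\frac1{gN\Delta^2}\lesssim\frac1h+\frac1{\eta h\delta_*},\tag{3}$$
where $\delta_*=1$ in the fixed version and $\delta_*=\delta$ in the adaptive one. Here we used $N\ge D\ge h$ and $M\ge h$. Clipping also gives $|\hat z_2-z|\le\eta$, and $\min\{\eta^2,1/(\eta h\delta_*)\}\le(h\delta_*)^{-2/3}$. So, after clipping,
$$\mathbb E(\hat z_1-z)^2\lesssim\frac\ell h+\frac1{h^2\Delta^2},\qquad \mathbb E(\hat z_2-z)^2\lesssim\frac\ell h+(h\delta_*)^{-2/3}.\tag{4}$$

*Step 4 (assembly).* If $h_0>D$, then $\hat z_2$ is unavailable, but $(h\Delta)^{-2}\le1/h$ and $\hat z_1$ suffices. Lemma A.2(iii) now gives both upper bounds, with a factor $\ell^4$. □

### A.4 Proof of Theorem 6

The lower bounds follow from Propositions 4 and 5, because $M\le\Delta^{-3/2}$ is equivalent to $M^{-2/3}\le(M\Delta)^{-2}$. We prove the upper bounds.

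*Step 1 (measurements).* Fix a power of two $\varepsilon\in[1/n,1]$. For $t=1,\frac12,\dots,\varepsilon$ put $h_t=\lceil C_1\ell/t\rceil$ and $N_t=\lceil C_1\ell/(t\Delta)^2\rceil$. Take $h_\varepsilon$ hubs and $N_\varepsilon$ leaves. To *measure hub $i$ at precision $t$* is to average $X_{ij}$ over the first $N_t$ leaves. For $C_1$ large, Hoeffding's and Bernstein's inequalities show that the following hold with probability $1-O(1/n)$.

- (a) Every measurement at precision $t$ is within $t/10$ of $\theta_{Z_i}$.
- (b) If $\theta_c\le2t$, the frequency of $c$ among the first $h_t$ hubs is within $t/(10K)$ of $\theta_c$.
- (c) For $s\le t$, at most $O(th_s)$ of the first $h_s$ hubs have $\theta_{Z_i}\le8t$.

*Step 2 (the designs).* The fixed design measures every hub at precision $\varepsilon$. This takes $O(\ell^2\varepsilon^{-3}\Delta^{-2})$ calls.

The adaptive design starts with all hubs active and runs through $t=1,\frac12,\dots,\varepsilon$. At stage $t$ it measures the active hubs at precision $t$ and deactivates those whose measurement exceeds $3t$. It then measures at precision $\varepsilon$ the active hubs among the first $h_t$. By (a) and (c) it makes $O(\ell^3\varepsilon^{-2}\Delta^{-2})$ calls. It returns $0$ if it exhausts the budget.

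We can thus take $\varepsilon$ to be a large constant times $(\ell^2/M)^{1/3}$ or $(\ell^3/M)^{1/2}$, respectively. If this exceeds $1$, the claim is trivial. The condition $\delta\ge M$ ensures that there are enough answers.

*Step 3 (the estimator).* Return $H(\theta')$, where $\theta'$ and some labelling of the hubs satisfy (b), and satisfy (a) for the measurements made. On the good event the truth qualifies.

Link two of the $2K$ coordinates of $\theta$ and $\theta'$ if they differ by at most $\varepsilon$. The connected groups have diameter at most $2K\varepsilon$. Consider a group whose largest member lies in $(t,2t]$, where $t\ge100K^2\varepsilon$ is a power of two.

Suppose one of the first $h_t$ hubs belongs to this group under either labelling. By (a) it stays active through stage $t$, so it is measured at precision $\varepsilon$. It therefore belongs to the group under both labellings. By (b), the total masses of $\theta$ and $\theta'$ in the group differ by at most $t/5$. This forces the group to contain equally many coordinates of each.

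All remaining coordinates are $O(\varepsilon)$. So the sorted vectors differ by $O(\varepsilon)$, and $|H(\theta)-H(\theta')|\lesssim\varepsilon\ell$. □

## B THE LOWER BOUND BELOW THE THRESHOLD

All our lower bounds use Le Cam's inequality. If two parameters have entropy gap $w$ and their transcripts are within total variation $\frac12$, then the risk is at least $w^2/16$.

### B.1 The path

**Lemma B.1.** *For every sufficiently small $\tau>0$ there is a smooth path $\theta(t)$, $0\le t\le1$, with $\theta_1(t)\ge\frac12$ and $H(\theta(1))-H(\theta(0))\gtrsim\tau^{1/(K-1)}$. Along it, $\dot P_k=0$ for $k<K$, and $|\dot P_k|\le k\tau$ for all $k$.*

*Proof.* Define $a$ by $\tau=\frac14(a/2)^{K-1}$. Let the $K-1$ small coordinates of $\theta(0)$ be $0,a,\dots,(K-2)a$. Define $\theta(t)$ by $\phi_{\theta(t)}=\phi_{\theta(0)}+t\tau$.

The polynomial $\phi_{\theta(0)}$ alternates in sign at the points $(\frac12-j)a$, $0\le j\le K-1$, and changes sign between $-2$ and $-\frac12$. At all these points its modulus exceeds $\tau$. So $\phi_{\theta(t)}$ has $K$ simple real roots, one of them below $-\frac12$. The roots are nonpositive, because the coefficients are nonnegative, and they sum to $-1$. By (2), the entropy gap is at least $\int_0^a\log(1+\tau/\phi_{\theta(0)})\,du\gtrsim a$.

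Finally, differentiating $\sum_kP_kx^k/k=-\log\prod_c(1-\theta_cx)$ gives
$$\sum_k\dot P_k\frac{x^k}{k}=\frac{(-1)^{K-1}\tau x^K}{\prod_c(1-\theta_cx)}.$$
The Taylor coefficients of $\prod_c(1-\theta_cx)^{-1}$ lie in $[0,1]$. □

### B.2 Rewriting the score

Let $\Gamma$ be a graph of maximum degree at most $d$ that contains every pair the design may read. Let $S=\{i:Z_i=1\}$, and let $\Gamma_S$ be the set of edges of $\Gamma$ inside $S$. Put
$$\lambda_e=\frac{\Delta(A_e-q)}{q(1-q)},\qquad\zeta_e=\frac1{1+\lambda_e}.$$
Then $1+\lambda_e$ is the likelihood ratio of $\mathrm{Bern}(p)$ to $\mathrm{Bern}(q)$. Given $Z$, the variables $\zeta_e$ with $e\in\Gamma_S$ are i.i.d., with mean $1$ and variance $\nu=\Delta^2/(p(1-p))$.

For a nonempty connected edge set $G$, let $v(G)$ be its number of vertices. Write $e\sim G$ if $e$ contains one of them. Define
$$\Psi=\sum_{G\subseteq\Gamma_S\text{ connected}}\frac{\dot P_{v(G)}}{\theta_1^{v(G)}}\prod_{e\in G}(1-\zeta_e)\prod_{e\in\Gamma_S\setminus G,\ e\sim G}\zeta_e .$$
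Given $Z$, let $\Psi_k$ be the part of $\Psi$ that is homogeneous of degree $k$ in the centred verdicts on $\Gamma_S$. Every term has a centred factor, so $\Psi_0=0$.

**Lemma B.2.** *For every bounded function $f$ of the verdicts on $\Gamma$ and an independent seed, $\frac{d}{dt}\mathbb E_tf=\mathbb E_t[f\Psi]$. If $d\Delta^2\le c_0$ with $c_0$ small enough, then*
$$\sum_k4^k\,\mathbb E_t[\Psi_k^2\mid Z]\lesssim\tau^2\,|\Gamma_S|\,\Delta^2(d\Delta^2)^{K-2}.\tag{5}$$

*Proof. Step 1 (the derivative).* Relative to i.i.d. $\mathrm{Bern}(q)$ verdicts, the likelihood is
$$\mathbb E_Z\prod_{e\in\Gamma}(1+\lambda_eW_e)=\sum_{F\subseteq\Gamma}\ \prod_{e\in F}\lambda_e\prod_{\text{components }G\text{ of }F}P_{v(G)}.$$
Differentiate one component and sum over the rest of $F$. The derivative is
$$\sum_{G\subseteq\Gamma\text{ connected}}\dot P_{v(G)}\prod_{e\in G}\lambda_e\cdot\mathbb E_Z\prod_{e\not\sim G}(1+\lambda_eW_e).$$
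This equals $\mathbb E_Z[\Psi\prod_{e\in\Gamma}(1+\lambda_eW_e)]$. Indeed, $(1-\zeta_e)(1+\lambda_e)=\lambda_e$ and $\zeta_e(1+\lambda_e)=1$. The event that the vertices of $G$ lie in $S$ has probability $\theta_1^{v(G)}$ and is independent of the other labels.

*Step 2 (one pair of graphs).* The left side of (5) is a quadratic form in $\Psi$. On two product functions $\prod_ea_e$ and $\prod_eb_e$, its bilinear form equals
$$\prod_e\big(\mathbb Ea_e\,\mathbb Eb_e+4\operatorname{Cov}(a_e,b_e)\big).$$
Apply this to the terms of $G$ and $G'$. If they are vertex-disjoint, any edge of $G$ contributes the factor $0$. Otherwise $G\cup G'$ is connected, with $j$ edges, say, and only $j\ge K-1$ contributes.

Each edge of $G\cup G'$ contributes at most $4\nu$ in modulus. At most $(j+1)d$ other edges contribute $1+4\nu$, and the rest contribute $1$. Each of the two coefficients is at most $\tau(j+1)2^{j+1}$. So the pair contributes at most $\tau^2(C\Delta^2)^j$.

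*Step 3 (counting).* The line graph of $\Gamma_S$ has maximum degree at most $2d$. Hence there are at most $|\Gamma_S|(2ed)^{j-1}$ connected sets of $j$ edges. Each is the union of at most $3^j$ pairs $(G,G')$. For small $c_0$ the sum over $j\ge K-1$ is geometric, and (5) follows. □

### B.3 Revealment

**Lemma B.3** (Schramm & Steif, 2010). *Let $g$ be a homogeneous multilinear polynomial of degree $k\ge1$ in independent centred bits. If a randomized adaptive procedure reads each bit with probability at most $\rho$, then $\mathbb E\big(\mathbb E[g\mid\text{transcript}]\big)^2\le k\rho\,\mathbb Eg^2$.*

*Proof.* Let $\hat g(I)$ be the orthonormal Fourier coefficients of $g$. Given the transcript, the unread bits keep their law. Every $k$-set $I$ of unread bits keeps its coefficient, because $g$ has no terms of higher degree. So the expected conditional variance is at least $\sum_I\hat g(I)^2(1-k\rho)$. □

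*Proof of the lower bound in Theorem 1.* Take $\Gamma$ complete and $d=n$. Relabel the answers uniformly at random before running the design, which does not change the law of its output. Given $Z$, all pairs in $\Gamma_S$ are then read with the same probability, which is at most $\rho=m/|\Gamma_S|$. The verdicts outside $\Gamma_S$ act as extra randomness. If $\Gamma_S$ is empty, then $\Psi=0$.

For any test $f\in[0,1]$ based on the transcript, Lemma B.3, Cauchy–Schwarz and (5) give
$$|\mathbb E_t[f\Psi\mid Z]|\le\sum_{k\ge1}\sqrt{k\rho\,\mathbb E_t[\Psi_k^2\mid Z]}\lesssim\tau\sqrt{M\delta^{K-2}}.$$
Integrating over $t$ bounds the total variation between the endpoints by the same quantity. Choose $\tau=c\min\{1,(M\delta^{K-2})^{-1/2}\}$, and apply Lemma B.1 and Le Cam's inequality. □

*Proof of Proposition 2.* Condition on the seed and let $\Gamma$ be the graph of the design. By (5), $\mathbb E_t\Psi^2\lesssim\tau^2M(d\Delta^2)^{K-2}$. Conclude in the same way. □

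## C PROOF OF PROPOSITION 4

Fix $\varepsilon\le\frac12$, and let $\theta$ be either of
$$\theta^0=(1-\varepsilon,\varepsilon,0),\qquad\theta^1=(1-\varepsilon,\varepsilon/2,\varepsilon/2).$$
Their entropies differ by $\varepsilon\log2$. Put $Y_i=\mathbf 1\{Z_i\ne1\}$. For small $c$ the hypotheses imply $\Delta\le q_0/12$.

### C.1 Splitting a verdict into three bits

Let $f_i=\mathbf e_{Z_i}-\theta\in\mathbb R^3$, where $\mathbf e_c$ is a coordinate vector. Then
$$W_{ij}=\theta_{Z_i}+\theta_{Z_j}-P_2+\langle f_i,f_j\rangle.$$
Given $Z$, attach to each answer $i$ a *tape* of independent bits with mean $q+3\Delta(\theta_{Z_i}-P_2/2)$. Attach to each pair an independent *pair bit* $B_{ij}$ with mean $q+3\Delta\langle f_i,f_j\rangle$. All these means lie in $[q_0/2,1-q_0/2]$.

To answer a call on $\{i,j\}$, read a new bit from each of the two tapes. Return one of these two bits or $B_{ij}$, chosen uniformly. This reproduces the model exactly.

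Let $\Gamma$ be the graph of the design if it is fixed (we condition on its seed), and the complete graph otherwise. We give the statistician all pair bits on $\Gamma$, all tape bits read, and all the random choices. Call the law of this observation $\mathsf P_\theta$. Let $\mathsf Q_\theta$ be its law when the pair bits are replaced by independent $\mathrm{Bern}(q)$ bits.

Under $\mathsf Q_\theta$, the law of tape $i$ depends on $Z_i$ only through $Y_i$. The $Y_i$ are independent given the observation, because the likelihood factorizes over the tapes. Let $\pi_i$ be their posterior means. Moreover, $d\mathsf P_\theta/d\mathsf Q_\theta$ is the $\mathsf Q_\theta$-posterior mean of
$$L(Z)=\prod_{\{i,j\}\in\Gamma}\big(1+3\lambda_{ij}\langle f_i,f_j\rangle\big),\qquad\lambda_{ij}=\frac{\Delta(B_{ij}-q)}{q(1-q)}.$$

**Lemma C.1.** *Under $\mathsf Q_\theta$, the numbers $a_i=\mathbb E(\pi_i-\varepsilon)^2$ satisfy $a_i\le\varepsilon$ and $\sum_ia_i\lesssim\varepsilon M$. Also $\mathrm{KL}(\mathsf Q_{\theta^0}\|\mathsf Q_{\theta^1})$ is $O(M\varepsilon^3)$ for fixed designs and $O(M\varepsilon^3(1+\delta))$ for all designs.*

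*Proof.* Let $\tau_i\le n$ be the number of bits read from tape $i$, so that $\sum_i\tau_i\le2m$. Let $Q_0$ and $Q_1$ be the laws of the observation given $Y_i=0$ and $Y_i=1$. By the chain rule,
$$\mathcal H_i:=\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\le\mathrm{KL}(Q_0\|Q_1)\lesssim\Delta^2\,\mathbb E\tau_i.$$
Bayes' rule gives
$$a_i=\varepsilon^2(1-\varepsilon)^2\int\frac{(dQ_1-dQ_0)^2}{\varepsilon\,dQ_1+(1-\varepsilon)\,dQ_0}\le2\varepsilon\mathcal H_i.$$
Together with $a_i\le\operatorname{Var}Y_i$, this proves the first claim.

Between $\theta^0$ and $\theta^1$, the mean of tape $i$ changes by $O(\Delta\varepsilon^2)$ if $Y_i=0$ and by $O(\Delta\varepsilon)$ if $Y_i=1$. The law of $Y$ does not change. Adding $Y$ to the observation gives
$$\mathrm{KL}(\mathsf Q_{\theta^0}\|\mathsf Q_{\theta^1})\lesssim M\varepsilon^4+\Delta^2\varepsilon^3\sum_i\mathbb E[\tau_i\mid Y_i=1].$$
For a fixed design the sum is at most $2m$. For any design,
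$$\mathbb E[\tau_i\mid Y_i=1]\le2\,\mathbb E[\tau_i\mid Y_i=0]+2n\mathcal H_i\lesssim(1+\delta)\,\mathbb E\tau_i.\qquad\square$$

It remains to show that $\mathsf P_\theta$ is close to $\mathsf Q_\theta$. For two labellings $Z,Z'$, put $U_i=f_i\otimes f_i'\in\mathbb R^9$. Averaging over independent $\mathrm{Bern}(q)$ pair bits gives
$$\mathbb E_B[L(Z)L(Z')]=\prod_{\{i,j\}\in\Gamma}\big(1+\kappa\langle U_i,U_j\rangle\big),\qquad\kappa=\frac{9\Delta^2}{q(1-q)}.\tag{6}$$

### C.2 Fixed designs

Let $Z,Z'$ be independent draws from the posterior given the tapes. The $U_i$ are then independent and bounded, with $\|\mathbb EU_i\|\le2a_i$. By (6),
$$1+\chi^2(\mathsf P_\theta\|\mathsf Q_\theta)\le\mathbb E\exp\Big(\kappa\sum_{\{i,j\}\in\Gamma}\langle U_i,U_j\rangle\Big).$$
Split the exponent into parts that are constant, linear and quadratic in the centred $U_i$. Hölder's inequality separates the parts and the nine coordinates, at the cost of a constant factor in $\kappa$. We also write $\Gamma$ for the adjacency matrix.

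- The constant part is $O(\Delta^2(\sum_ia_i)^2)=O((\varepsilon M\Delta)^2)$.
- By Hoeffding's lemma, the linear part contributes $O(\Delta^4\|\Gamma a\|^2)$ to the logarithm. Since $\|\Gamma a\|^2\le\|\Gamma a\|_\infty\|\Gamma a\|_1\lesssim\varepsilon M\cdot\varepsilon m$, this is again $O((\varepsilon M\Delta)^2)$.
- For independent bounded centred variables $x_i$, and a matrix $T$ with zero diagonal and small enough norm, $\log\mathbb Ee^{x^\top Tx}\lesssim\|T\|_F^2$ (Rudelson & Vershynin, 2013, proof of Theorem 1.1). Here $\|\kappa\Gamma\|_F^2\lesssim M\Delta^2\le c$, so the quadratic part contributes $O(M\Delta^2)$.

Take $\varepsilon=c'\min\{M^{-1/3},(M\Delta)^{-1}\}$. For small $c$ and $c'$, this bound and Lemma C.1 give $\mathrm{TV}(\mathsf P_{\theta^0},\mathsf P_{\theta^1})\le\frac12$. Le Cam's inequality proves the first claim of Proposition 4.

### C.3 Adaptive designs

Now the choice of tapes may depend on the pair bits, so (6) cannot be used directly. The next lemma removes this dependence at a logarithmic cost.

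**Lemma C.2.** *Let $y_0=0,y_1,\dots,y_T$ be a martingale in $\mathbb R^n$. Suppose step $t$ changes one predictable coordinate by at most a predictable amount $\sigma_t$, and $\sum_t\sigma_t^2\le V$. Let $F(y)=\sum_IF_I\prod_{i\in I}y_i$ have coefficients known at time $0$. Then, for $r\ge2$,*
$$\|F(y_T)\|_r^2\le\sum_{k=0}^n\frac{(rV)^k}{k!}\Big(\sum_{|I|=k}\mathbb E|F_I|^r\Big)^{2/r}.$$

*Proof.* Let $N_k(t)$ be the $\ell^r$ norm of the vector $(\partial_IF(y_t))_{|I|=k}$. By multilinearity, step $t$ adds to this vector a conditionally centred vector of norm at most $\sigma_tN_{k+1}(t-1)$.

For any conditional expectation $\mathcal E$, one has $\|x\|_r^2\le\|\mathcal Ex\|_r^2+(r-1)\|x-\mathcal Ex\|_r^2$ (Ricard & Xu, 2016). Apply this on the product of the conditional law of step $t$ with counting measure on the sets $I$. It gives
$$\big(\mathbb E_{t-1}N_k(t)^r\big)^{2/r}\le N_k(t-1)^2+r\sigma_t^2N_{k+1}(t-1)^2.$$
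Put $V_t=V-\sum_{s\le t}\sigma_s^2$ and $\Phi_t=\sum_k(rV_t)^kN_k(t)^2/k!$. Since $V_t^k+k\sigma_t^2V_t^{k-1}\le V_{t-1}^k$, Minkowski's inequality gives $\mathbb E_{t-1}\Phi_t^{r/2}\le\Phi_{t-1}^{r/2}$. Finally $F(y_T)^2\le\Phi_T$, and Minkowski's inequality bounds $\|\Phi_0\|_{r/2}$ by the stated sum. □

*Step 1 (stopping).* Under $\mathsf Q_\theta$, reveal the pair bits and the random choices at time $0$, and then the tape bits one at a time. The vector $y=\pi-\varepsilon\mathbf 1$ is a martingale that moves one predictable coordinate per step.

Each increment takes two values, with probabilities at least $q_0/2$. If $\sigma_t$ is the larger of their moduli, then $\mathbb E\sum_t\sigma_t^2\lesssim\sum_ia_i\lesssim\varepsilon M$. Halt the design just before $\sum_t\sigma_t^2$ would exceed $V=C\varepsilon M$. For $C$ large this happens with $\mathsf Q_\theta$-probability at most $0.01$, so halting lowers the total variation by at most $0.01$.

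*Step 2 (truncation).* Let $E=\{\sum_iY_i\le100\varepsilon n\}$, an event of probability at least $0.99$. Let $F$ be the multilinear polynomial with
$$F(Y-\varepsilon\mathbf 1)=\mathbf 1_E\,\big(\mathbb E[L(Z)\mid Y,B]-1\big).$$
Its coefficients depend only on the pair bits. Since the posterior is a product measure, the posterior mean of this variable is $F(y_T)$. Hence
$$\mathrm{TV}(\mathsf P_\theta,\mathsf Q_\theta)\le0.02+\tfrac12\|F(y_T)\|_r.\tag{7}$$

*Step 3 (removing the design).* Take $r=2\ell$. Let $\widetilde F$ be $F$ with every $\lambda_{ij}$ multiplied by $\sqrt{r/q_0}$. Hypercontractivity for bits whose outcomes have probability at least $q_0$ gives $\|F_I\|_r\le\|\widetilde F_I\|_2$ (O'Donnell, 2014, Chapter 10).

Because $\Gamma$ is complete, these norms depend only on $k=|I|$. Also $\binom nk^{2/r}\le e^k$ and $1/k!\le(e/n)^k\binom nk$. So Lemma C.2 gives
$$\|F(y_T)\|_r^2\le\sum_I\alpha^{|I|}\,\mathbb E\widetilde F_I^2,\qquad\alpha=\frac{e^2rV}{n}.$$
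Since $\delta\ge1$, we have $\alpha\lesssim\varepsilon\ell M\Delta^2$, so $\alpha\le\varepsilon(1-\varepsilon)$ for small $c$.

We can therefore take i.i.d. pairs $(Y_i,Y_i')$ of $\mathrm{Bern}(\varepsilon)$ variables with covariance $\alpha$. The last sum equals $\mathbb E[\widetilde F(Y-\varepsilon\mathbf 1)\widetilde F(Y'-\varepsilon\mathbf 1)]$. Draw $Z$ and $Z'$ independently given $Y$ and $Y'$. Now apply (6) with $\tilde\kappa=\kappa r/q_0\lesssim\ell\Delta^2$, for which all the factors are positive. This yields
$$\|F(y_T)\|_r^2\le\mathbb E\Big[\mathbf 1_E\big(e^{\tilde\kappa\|U\|^2/2}-1\big)\Big],\qquad U=\sum_iU_i.\tag{8}$$

*Step 4 (the overlap).* The $U_i$ are i.i.d. and bounded, with $\|\mathbb EU_i\|\le2\alpha$ and $\mathbb E\|U_i\|^2\lesssim\varepsilon$. On $E$ we have $\|U\|\le\sqrt2\sum_i\|f_i\|\lesssim\varepsilon n$. For $t\lesssim\varepsilon n$, Bernstein's inequality gives
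$$\mathbb P(\|U-\mathbb EU\|>t)\le18\exp\big(-t^2/(C\varepsilon n)\big).$$
Use $\|U\|^2/2\le\|\mathbb EU\|^2+\|U-\mathbb EU\|^2$ and integrate this tail. The right side of (8) is at most a constant times
$$\tilde\kappa\big((n\alpha)^2+\varepsilon n\big)\lesssim\ell^3(\varepsilon M\Delta)^2+\ell\varepsilon\delta,\tag{9}$$
provided that this quantity is small.

*Step 5 (assembly).* Take $\varepsilon=c'\ell^{-3/2}\min\{(M\delta)^{-1/3},(M\Delta)^{-1}\}$. Since $\delta^2\le M$, we have $\ell\varepsilon\delta\le c'$. So both (9) and the divergence in Lemma C.1 are $O(c')$. For small $c'$, (7) and the triangle inequality give $\mathrm{TV}(\mathsf P_{\theta^0},\mathsf P_{\theta^1})\le\frac12$. Le Cam's inequality completes the proof. □

## D PROOF OF PROPOSITION 5

The bound $1/n$ holds even when the labels are observed. For the other term use two meanings, coded as i.i.d. signs $s_i$ with mean $x\in[\frac14,\frac12]$. On this interval the derivative of the entropy in $x$ is bounded away from zero.

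Put $\bar q=q+\Delta/2$. For a judged pair let
$$J_{ij}=\frac{\Delta(A_{ij}-\bar q)}{2\bar q(1-\bar q)},$$
and let all other entries of the symmetric matrix $J$ be zero. Given $s$, the likelihood of the transcript is proportional to $\prod_{i<j}(1+J_{ij}s_is_j)$. Here $|J_{ij}|\lesssim\Delta$ and $1\pm J_{ij}\ge q_0$.

Let $\mu_i=\mathbb E[s_i\mid\text{transcript},s_{-i}]$ and $y_i=\mu_i-x$. For any test $f$,
$$(1-x^2)\,\frac{d}{dx}\mathbb Ef=\mathbb E\Big[f\sum_i(s_i-x)\Big]=\mathbb E\Big[f\sum_iy_i\Big].$$
It suffices to show that $\mathbb E(\sum_iy_i)^2\lesssim\ell M$. Le Cam's inequality then applies to two values of $x$ at distance $c/\sqrt{\ell M}$.

*Step 1 (diagonal terms).* As the transcript grows, $\mu_i$ is a martingale that starts at $x$. It moves by $O(\Delta)$ at each call involving $i$, and does not move otherwise. Hence $\mathbb E\|y\|^2\lesssim M$.

*Step 2 (cross terms).* Fix $i\ne j$. Let $\mathbb P'$ be the law under which the verdict on $\{i,j\}$ is $\mathrm{Bern}(\bar q)$ whatever the labels. Then $d\mathbb P/d\mathbb P'=1+J_{ij}s_is_j$.

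Under $\mathbb P'$, given the transcript and the other labels, $s_i$ and $s_j$ are independent. Call their conditional means $\mu_i'$ and $\mu_j'$. These are martingales in a common filtration, and no call moves both. So $\mathbb E'[(\mu_i'-x)(\mu_j'-x)]=0$. Moreover,
$$\mu_i=\frac{\mu_i'+J_{ij}s_j}{1+\mu_i'J_{ij}s_j}=\mu_i'+(1-\mu_i'^2)J_{ij}s_j+O(J_{ij}^2).$$
Put $u(a)=a(a-x)$ and $w(a)=1-a^2$. Expanding $\mathbb E'[(1+J_{ij}s_is_j)y_iy_j]$ to first order in $J_{ij}$ gives
$$\mathbb E\,y_iy_j=\mathbb E'\Big[J_{ij}\big(u(\mu_i')u(\mu_j')+u(\mu_i')w(\mu_j')+w(\mu_i')u(\mu_j')\big)\Big]+O(\mathbb EJ_{ij}^2).$$
Replacing $\mu'$ by $\mu$ and $\mathbb E'$ by $\mathbb E$ costs another $O(\mathbb EJ_{ij}^2)$.

Let $\bar J$ be defined like $J$, with each verdict centred at its mean given $s$. This changes each judged entry by $O(\Delta^2)$. Given $s$, the matrix $\bar J$ is a martingale in the calls. With $v=u+2w$ applied coordinatewise, summing over $i\ne j$ gives
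$$\mathbb E\Big(\sum_iy_i\Big)^2=\mathbb E\big[u(\mu)^\top\bar J\,v(\mu)\big]+O(M).$$
Write $v=v(x)+\bar v$. Both $u(\mu_i)$ and $\bar v(\mu_i)$ are $O(|y_i|)$. Since $\mathbb E\|\bar J\mathbf 1\|^2\lesssim M$, the constant $v(x)$ contributes $O(M)$. It remains to bound $\mathbb E[u(\mu)^\top\bar J\,\bar v(\mu)]$.

*Step 3 (early calls).* Let $D'=\lceil C\ell/\Delta^2\rceil$ with $C$ large. A call is *early* if each of its two answers has been used fewer than $D'$ times before. Given $s$, the early part of $\bar J$ is a matrix martingale. Its increments are $O(\Delta)$, and its predictable quadratic variation is diagonal with entries $O(\ell)$.

The matrix Freedman inequality (Tropp, 2011) states that a symmetric $n\times n$ martingale started at zero, with increments at most $R$ and predictable quadratic variation at most $\sigma^2$ in norm, exceeds $t$ in norm with probability at most $2n\exp(-t^2/(2\sigma^2+2Rt/3))$. So the early part has norm $O(\ell)$ outside an event of probability $n^{-3}$. Its contribution is $O(\ell\,\mathbb E\|y\|^2+1)=O(\ell M)$.

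*Step 4 (late calls).* At each other call, designate in advance an answer $i$ of the pair that has already been used $D'$ times. Let $\tau_i$ be the number of calls involving $i$, and let $\Lambda_i$ be the likelihood ratio for flipping $s_i$.

Given $s$, each call involving $i$ multiplies $\sqrt{\Lambda_i}$ by a factor whose mean is at most $e^{-c\Delta^2}$. So $\sqrt{\Lambda_i}\,e^{c\Delta^2\tau_i}$ is a supermartingale. Since $|\mu_i-s_i|\lesssim\min\{1,\Lambda_i\}\le\sqrt{\Lambda_i}$,
$$\mathbb E\big[|\mu_i-s_i|\,;\ \tau_i\ge D'\big]\lesssim n^{-3}.$$
We may therefore replace $\mu_i$ by $s_i$ at the designated end of every late call, at total cost $O(1)$. The late contribution becomes
$$\sum_j\big(\bar v(\mu_j)\,\xi_j+u(\mu_j)\,\xi_j'\big),\qquad \xi_j=\sum_i\bar J_{ij}u(s_i),\qquad\xi_j'=\sum_i\bar J_{ij}\bar v(s_i),$$
where the inner sums run over late calls $\{i,j\}$ with designated end $i$. Given $s$, these sums are martingales, so $\mathbb E\|\xi\|^2+\mathbb E\|\xi'\|^2\lesssim M$. By Cauchy–Schwarz and Step 1, the late contribution is $O(M)$.

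Hence $\mathbb E(\sum_iy_i)^2\lesssim\ell M$. □
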